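# Stable Mixed Equilibria and Undecidability for the Nash Map

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash proved the existence of equilibria by means of a better response map. In Matching Pennies the iterates of this map are known to move away from the mixed equilibrium, and a trace computation suggests that completely mixed equilibria should always be unstable. We show that this is false. For a very large number of players with two strategies each, there is an open set of games having a completely mixed equilibrium that is locally exponentially stable under Nash's unmodified map. Moreover, when the number of players is unrestricted, no algorithm can decide whether a given regular, completely mixed equilibrium of a game with rational payoffs is locally stable. In a two-person zero-sum game, by contrast, an equilibrium that is unique and completely mixed is always repelling.

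## 1 Introduction

Nash [1951] obtained the equilibria of a finite game as the fixed points of a map in which each player adds weight to the pure strategies that outperform her current mixture. Under the mass action interpretation of Nash [1950], an orbit of this map describes populations that repeatedly revise their play. This paper asks when such revisions lead to a mixed equilibrium.

Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007a] settled the question for Matching Pennies. The equilibrium repels, and all other orbits approach a cycle of period eight. They asked what happens in other games, and announced a division of the $2\times2$ games into three dynamical types (Becker et al. [2007b]). Geller, Kitchens and Misiurewicz [2010] found attracting invariant curves in a family of Nash maps close to the identity.

There is a good reason to expect that completely mixed equilibria never attract. To first order, a player's adjustment near such an equilibrium depends only on the deviations of the other players. The Nash map is not differentiable there, but it has a piecewise linear tangent map, and the trace of every linear piece equals the dimension. At a regular equilibrium each piece therefore has an eigenvalue outside the unit circle. For smooth dynamics in continuous time, a trace argument of this kind gives the impossibility theorem of Hart and Mas-Colell [2003]. Related instability results are due to Crawford [1985] and Vlatakis-Gkaragkounis et al. [2020]. The usual remedy is to change the rule by giving the players auxiliary states, as in Shamma and Arslan [2005] and Toonsi and Shamma [2023].

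We prove that the expectation is correct in two-person zero-sum games with a unique, completely mixed equilibrium, and wrong in general. On an open set of games with many players, Nash's own map attracts all nearby profiles to a completely mixed equilibrium at an exponential rate, although every one of its linear pieces is unstable. We then show that the stability problem for any rational homogeneous piecewise linear map can be realized by an equilibrium of a game. Consequently no algorithm classifies the equilibria of all finite games by their stability.

Several results on piecewise linear maps and computation are close to ours. Simpson [2016] showed that the tangent map governs exponential stability. He also found numerically planar maps that are stable although both of their pieces expand area. Those maps are not subject to the constraints of a game. Blondel, Bournez, Koiran and Tsitsiklis [2001] proved that global properties of saturated linear systems are undecidable, and we use their theorem. Andrade, Frongillo and Piliouras [2022] proved that reachability from a given initial point is undecidable for the replicator dynamics. Korda [2026] proved that Lyapunov stability is undecidable for polynomial vector fields. Our result covers even local *exponential* stability of a regular equilibrium, which for a smooth rule is read off from the eigenvalues of one matrix.

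Two constraints make the constructions difficult. One is the trace. The other is that the nonlinear terms of the tangent map cannot pass a constant signal to one another. We place the whole trace in a rapidly expanding rotation of the plane, and build a mechanism that waits for a suitable phase of the rotation and then cancels it.¹ The mechanism reads only differences of signals and works from every initial state.

Section 2 gives the definitions and the theorem, Section 3 contains the proofs, and Section 4 describes what remains open.

¹ Waiting between interventions resembles the act-and-wait control of Insperger [2006], which relies on an external clock. Our well separated "marks" are in the spirit of the markers of symbolic dynamics (Krieger [1982]).

## 2 Nashing Many Pennies

Write $\xi^\pm=\max\{\pm\xi,0\}$. In a finite game, let $x_{ia}$ be the probability that player $i$ uses strategy $a$. Her *gain* $k_{ia}(x)$ is the positive part of the change in her expected payoff when she switches to $a$. The *Nash map* is
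$$n(x)_{ia}=\frac{x_{ia}+k_{ia}(x)}{1+\sum_b k_{ib}(x)}.$$

A game is *binary* if each of its $N$ players has two strategies, Heads and Tails. Let $x_i$ be the probability of Heads. Let $\Delta_i(x)$ be the advantage of Heads over Tails, which does not depend on $x_i$. Then
$$n_i(x)=x_i+\frac{(1-x_i)^2\Delta_i^+-x_i^2\Delta_i^-}{1+(1-x_i)\Delta_i^++x_i\Delta_i^-}.\tag{1}$$
A completely mixed equilibrium is a zero $p\in(0,1)^N$ of $\Delta$. It is *regular* if the derivative of $\Delta$ at $p$ is invertible. A game is *polymatrix* if each payoff is a sum of payoffs from two-person games.

A fixed point $p$ is *exponentially stable* if there are $C$ and $\rho<1$ such that $|n^t(x)-p|\le C\rho^t|x-p|$ for all $t\geq0$ and all $x$ near $p$. It is *repelling* if it has a neighborhood which every other orbit starting there must leave. Lyapunov and asymptotic stability have their usual local meanings.

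A *rational homogeneous piecewise linear map* is a map $h:\mathbb R^m\to\mathbb R^m$ given by a formula built from rational linear maps and absolute values. A continuous, positively homogeneous map is called *stable* if all its orbits tend to $0$.

**Theorem 1** *The Nash map has the following properties.*

1. *If a two-person zero-sum game has a unique equilibrium, and it is completely mixed, then it is repelling.*

2. *For some $N$ there is a nonempty open set of binary $N$-person games, each of which has an exponentially stable, regular, completely mixed equilibrium.*

3. *There is a three-person game with a compact convex set of equilibria, in which no player uses a pure strategy, such that every orbit starting near the set stays near it and converges exponentially to one of its points.*

4. *From any rational homogeneous piecewise linear map $h$ one can compute a binary polymatrix game with rational payoffs, and a rational, regular, completely mixed equilibrium $p$, such that $p$ is exponentially stable if and only if $h$ is stable. If, for some $\lambda>1$, the map $h$ has a Lipschitz constant less than $\lambda^2$ and an orbit with $\lambda^{-j}|h^j(s)|$ bounded away from $0$ and $\infty$, then $p$ is not Lyapunov stable.*

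5. *No algorithm decides whether a given rational, regular, completely mixed equilibrium of a binary polymatrix game with rational payoffs is exponentially stable. The same holds for asymptotic stability and for Lyapunov stability.*

In properties 4 and 5 the number of players depends on the input.

## 3 Proofs

Let $p$ be a regular, completely mixed equilibrium of a binary game, and let $G$ be the derivative of $\Delta$ at $p$. We center the map by taking $z=G(x-p)$ as the coordinate. By (1), the Nash map becomes $Tz+O(|z|^2)$, where
$$Tz=z+M\varphi(z),\qquad \varphi_i(z)=z_i+\gamma(p_i)|z_i|,\tag{2}$$
$$\gamma(p_i)=\frac{1-2p_i}{p_i^2+(1-p_i)^2},\qquad M=G\operatorname{diag}\Big(\frac{p_i^2+(1-p_i)^2}{2}\Big).\tag{3}$$
We call $T$ the *tangent map*. The diagonal of $M$ is zero.

The first lemma is contained in Lemma 3.1 and Theorem 3.3 of Simpson [2016].

**Lemma 1** *Let $T$ be continuous and positively homogeneous, and let $F$ be continuous with $F(z)=Tz+o(|z|)$. The following are equivalent: $T$ is stable; there is $k$ with $|T^kz|\le|z|/2$ for all $z$; the origin is exponentially stable for $F$.*

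By the middle condition, stability survives small changes of the coefficients of $T$.

**Proof of property 1.** Let $(p,q)$ be the equilibrium and $R$ the payoff matrix, normalized to have value $0$. Then $Rq=0$ and $R^{\mathsf T}p=0$. By uniqueness, $q$ and $p$ span these two kernels. Hence
$$w=(a,b)=(Ry,-R^{\mathsf T}x)\in p^\perp\times q^\perp$$
determines the profile $(x,y)$. On this subspace $|w^+|$ is comparable to $|w|$; we use the Euclidean norm. The gains are $w^++O(|w|^2)$, so the Nash map is $Tw+O(|w|^2)$ with
$$Tw=w+(Rb^+,-R^{\mathsf T}a^+).$$
We have $|w^+|^2=w^+\cdot Tw\le w^+\cdot(Tw)^+$, and therefore
$$|(Tw)^+|^2\ge|w^+|^2+|(Tw)^+-w^+|^2 .$$
This is an energy argument of the kind used by Bailey and Piliouras [2018].

Suppose $|w^+|$ never increases along an orbit. Then $w^+$ is constant, and the orbit is a bounded arithmetic progression. So $Rb^+=0$, and $b^+$ is a multiple of $q$. Since $q\cdot b=0$, this forces $b=0$. Likewise $a=0$.

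By compactness there are $k$ and $\eta>0$ with $|(T^kw)^+|\ge(1+2\eta)|w^+|$ for all $w$. Near the equilibrium, $n^k$ then multiplies $|w^+|$ by at least $1+\eta$. $\square$

We now describe a supply of tangent maps. In a map of the form (2), call coordinate $i$ *straight* if $p_i=1/2$ and *bent* otherwise. Call the map a *normal form* if $M_{ij}=0$ whenever $i$ and $j$ are both bent. It is *rational* if $M$ and $p$ are. In a stable normal form $M$ is invertible, because $\varphi$ is onto and $0$ is the only fixed point.

**Lemma 2** *A normal form with $M$ invertible and $\operatorname{tr}M=0$ is linearly conjugate to the tangent map of a regular, completely mixed equilibrium of a binary polymatrix game. For a rational normal form, the game and the equilibrium are rational and can be computed.*

**Proof.** A linear change of the straight coordinates preserves the form (2). The straight block of $M$ has trace zero, so it is similar to a matrix with zero diagonal. To recall why, note that a nonzero matrix $S$ of trace zero is not scalar. Start a basis with independent vectors $e,Se$, and apply induction to the remaining diagonal block.

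Now define $G$ by (3). Pay player $i$ nothing for Tails, and $\sum_{j\ne i}G_{ij}(x_j-p_j)$ for Heads. $\square$

It is easier to design recurrences than matrices. A *signal* is a real function of integer time. A *network* is a finite system of equations for signals $y_i$ and $g_1,\dots,g_r$, of the form
$$y_i(t)=\text{linear form},\qquad g_j(t)=|z_j(t)|+\text{linear form},\qquad z_j(t)=\text{linear form}.$$
The forms involve the values of the $y$'s and $g$'s at times $t-1,\dots,t-H$, where $H\ge4$. No $z_j(t)$ may involve any $g_i(t-1)$. We call the $g_j$ *gates*. Taking the last $H$ values of these signals as the state gives a map
$$TX=AX+B|CX|,\qquad CB=0.$$

The network is *$\gamma$-balanced* if $I-A$ is invertible and $C(I-A)^{-1}B=-\gamma I$. The second condition has a simple meaning. If the terms $|z_j|$ are replaced by arbitrary constants $v_j$, then the constant solution of the equations has $z_j=-\gamma v_j$.

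**Lemma 3** *Let $\gamma=\gamma(p_0)$ with $0<p_0<1/2$. A $\gamma$-balanced network with $r$ gates is linearly conjugate to a normal form with $r$ bent coordinates, each having $p_i=p_0$, and with $M$ similar to $A-I$.*

**Proof.** Put $E=\gamma^{-1}(A-I)^{-1}B$. Then
$$CE=I,\qquad TX=X+(A-I)(X+\gamma E|CX|),\qquad C(A-I)E=0.$$
Use the columns of $E$, followed by a basis of $\ker C$, as the new basis. $\square$

Our networks come from circuits with feedback. A linear combination of time shifts of signals is *balanced* if, for each signal, the coefficients of its shifts add up to zero. An example is
$$\nabla_J\sigma(t)=\sigma(t)-\sigma(t-J).$$
A *circuit* starts from input signals and successively adjoins gates $|z|$, where $z$ is a balanced combination of the inputs and the earlier gates. Its outputs are linear combinations of shifts of gates.

The *depth* of a gate or output is the largest number of gates in a chain from the inputs to it. Its *lead* is the largest sum of forward shifts along such a chain. Suppose the outputs are fed back to the inputs with a delay exceeding their lead plus twice their depth. Then we obtain a network, by delaying each gate by its own lead plus twice its own depth. We keep the original time labels in all formulas.

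Three operations will be used repeatedly:
$$u*v=\tfrac12\big(|u+v|-|u-v|\big)=\operatorname{sign}(uv)\min\{|u|,|v|\},$$
$$\langle\sigma\rangle_K(t)=\tfrac12\big(|\nabla_{2K}\sigma(t)|+|\nabla_K\sigma(t)|-|\nabla_K\sigma(t-K)|\big),$$
$$u\odot v=\tfrac12\big(\langle u+v\rangle_2-\langle u-v\rangle_2\big).$$
A circuit may apply the first to balanced signals, and the other two to arbitrary signals. We call the two gates $|\nabla_K\sigma|$ and $|\nabla_{2K}\sigma|$ a *module* with input $\sigma$. Two facts follow directly from the formulas.

* **(M1)** If at most one of $\sigma(t),\sigma(t-K),\sigma(t-2K)$ is nonzero, then $\langle\sigma\rangle_K(t)=|\sigma(t)|$.
* **(M2)** If either $u$ or $v$ vanishes at all three times $t,t-2,t-4$, then $(u\odot v)(t)=0$.

Set $\ell=4d+4$ and $L=10\ell$, where $d$ is so large that $2^d>2L(4d+1)$. Given balanced signals $\alpha,\beta_0,\dots,\beta_{2L}$ and an integer $\theta>1$, define the *tests*
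$$f_k=\Big(|\alpha|-\Big|\sum_{j=0}^{2L}\theta^{kj}\beta_j\Big|\Big)^+,\qquad 1\le k\le 2^d.$$
Each test takes one layer of gates, since $(|\alpha|-|\beta|)^+=\frac12|\alpha+\beta|+\frac12|\alpha-\beta|-|\beta|$. The *detector* $f$ is the $\odot$-product of all the tests, bracketed as a binary tree of height $d$.

**Lemma 4** *Given $\varepsilon>0$, one can compute $\theta$, depending only on $d$ and $\varepsilon$, such that:*

1. *if $f(t)\ne0$, then at some time in $[t-4d,t]$ we have $\alpha\ne0$, $|\beta_0|\le(1+\varepsilon)|\alpha|$, and $|\beta_j|\le\varepsilon|\alpha|$ for all $j\ge1$;*
2. *if within $[t-4d,t]$ all tests vanish outside one pair of consecutive times, then $f(t)=\min_kf_k(t)$.*

**Proof.** If $f(t)\neq0$, then by (M2) every test is nonzero somewhere in $[t-4d,t]$. By the choice of $d$, some $2L+1$ tests are nonzero at the same time. At that time the polynomial $\sum_j\beta_j\xi^j$ has modulus less than $|\alpha|$ at $2L+1$ of the points $\theta^k$.

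Interpolate at these points. The Lagrange basis polynomials are products of factors $(\xi-\theta^l)/(\theta^k-\theta^l)$. As $\theta\to\infty$, such a factor tends coefficientwise to $1$ if $l>k$, and to $0$ if $l<k$. Thus one basis polynomial tends to $1$ and the others tend to $0$. There are finitely many sets of points to consider, so the first statement holds for large $\theta$.

The second statement follows from (M1) by induction on the height of the tree. $\square$

The next lemma removes the trace obstruction.

**Lemma 5** *For every rational $\eta\ge0$ one can compute a stable rational normal form with $\operatorname{tr}M=\eta$. It can be chosen with more than twice as many straight coordinates as bent ones.*

**Proof.** Let $\omega=\pi/(3L)$, let $\Lambda$ be any nonzero complex number of argument $\omega$, and put $D=\ell+3$. The input of our circuit is a complex signal $y$, that is, a pair of real ones. Define
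$$o=\frac{\nabla_1y}{1-\Lambda^{-1}},\qquad \alpha=\operatorname{Re}o,\qquad\beta_0=\cot\omega\,\operatorname{Im}o,\qquad w=(|\alpha|-|\beta_0|)^+ .$$
Let $\beta_1,\dots,\beta_{2L}$ be the real and imaginary parts of $\Lambda^jo(t-j)-o(t)$ for $1\le j\le L$. With $f$ the corresponding detector, set
$$v=(\nabla_{\ell+5}\,w)*\nabla_2(\alpha*\nabla_2f),\qquad y(t)=\Lambda y(t-1)-\Lambda^Dv(t-D).\tag{4}$$
The circuit has depth $d+3$ and lead $0$, so this is a network. We claim that each of its orbits reaches $0$. We consider only times late enough that all the equations used are in force.

*Marks.* Call $\tau$ a *mark* if all the numbers $\Lambda^jo(\tau-j)$, $0\le j\le L$, are nonzero and make an angle less than $3\omega/2$ with the real line. Choose $\varepsilon$, depending only on $\omega$, so small that the time found in Lemma 4(1) is a mark. Then
$$v(t)\ne0\ \Longrightarrow\ [t-\ell,t]\text{ contains a mark}.\tag{5}$$

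If $\tau<\tau'\le\tau+L$ are marks, then both $o(\tau)$ and $\Lambda^{\tau'-\tau}o(\tau)$ are within $3\omega/2$ of the real line. Hence $\tau'-\tau\le2$. So every mark comes at most two steps after a *leading* mark, by which we mean one with no mark among the preceding $L$ times.

Call $t$ *free* if $v(t-D)=0$. At a free time, $y(t)=\Lambda y(t-1)=o(t)$. Consequently:

* **(F)** If all times in $[t-L,t]$ are free, and $y(t)\neq0$ makes an angle less than $3\omega/2$ with the real line, then $t$ is a mark.

If there are only finitely many marks, then all late times are free, and (F) forces $y$ to vanish eventually. The gates then vanish too. It therefore suffices to derive a contradiction from the assumption that there are infinitely many marks.

*An intervention preserves the phase.* Let $\tau$ be a leading mark and let $\tau^*>\tau+L$ be the next one. By (5), all times in
$$[\tau-L+\ell+D,\ \tau+D-1]\quad\text{and}\quad[\tau+2D,\ \tau^*+D-1]\tag{6}$$
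are free. Write
$$y(\tau)=\pm(\mu\Lambda^{-k}+\nu\Lambda^{-k-1}),\qquad\mu,\nu\ge0,\quad-2\le k\le1.\tag{7}$$
As a function of $o$, the quantity $w$ is even, equals $1$ at $1$, and is linear on each of the sectors between $1$ and $\Lambda^{\pm1}$. It vanishes when the angle with the real line is at least $\omega$. Thus on the first interval in (6), $w$ equals $\mu$ at time $\tau+k$, equals $\nu$ at time $\tau+k+1$, and vanishes otherwise.

For $\tau\le t<\tau+D$, the time $t-\ell-5$ lies in that interval and is at most $\tau-3$. So $w(t-\ell-5)=0$, and (4) gives $|v(t)|\le w(t)$. It follows that
$$y'=y(\tau)-\sum_{j=0}^{D-1}\Lambda^{-j}v(\tau+j)$$
again has the form (7). On the second interval in (6) we have $y(t)=o(t)=\Lambda^{t-\tau}y'$.

Since $\tau^*$ is a mark, $y'\ne0$. The angle of $y'$ with the real line is at most $2\omega$, so $(\tau^*-\tau)\omega$ is within $7\omega/2$ of a multiple of $\pi$. Hence $\tau^*-\tau\ge3L-3$.

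*The next intervention is exact.* By the last inequality, all times in $[\tau^*-2L,\tau^*+D-1]$ are free. On $[\tau^*-L,\tau^*+D-1]$ the signals $\beta_1,\dots,\beta_{2L}$ therefore vanish, and every test equals $w$.

On this interval $w$ is supported on a pair of consecutive times. Its values there are the two coefficients in the expansion (7) of $y(\tau^*)$. By (F), a time at which $w\ne0$ is a mark, so it lies in $[\tau^*,\tau^*+2]$. At such a time $t$, Lemma 4(2) gives $f(t)=w(t)$ and $f(t-2)=f(t-4)=0$. Since $w\le|\alpha|$, equation (4) gives $v(t)=w(t)\operatorname{sign}\alpha(t)$.

Both coefficients are thus removed, and the number $y'$ belonging to $\tau^*$ is $0$. We showed above that this number is nonzero whenever another leading mark follows. This contradiction proves the claim.

*Adjusting the trace.* The dimension of the network does not depend on $|\Lambda|$. The eigenvalues of $A$ are $\Lambda$, $\bar\Lambda$ and zeros. Hence $I-A$ is invertible, and we can choose $|\Lambda|$ so that $\operatorname{tr}(A-I)=\eta$.

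All gate arguments are balanced, so subtracting $\gamma g_j(t-2)$ from each $z_j(t)$ makes the network $\gamma$-balanced. It remains stable for $\gamma=\gamma(p_0)$ with $p_0<1/2$ rational and close to $1/2$. Apply Lemma 3, and approximate $M$ by a rational matrix with the same trace and a zero bent block. The count of coordinates follows from $H\ge4$.

This proves existence. Such a normal form can then be found by search, because for each $k$ the inequality $|T^kz|\le|z|/2$, in the maximum norm, can be checked by linear programming. $\square$

**Proof of property 2.** Lemma 5 with $\eta=0$, together with Lemmas 1 and 2, gives one such game. By the implicit function theorem, every nearby binary game, polymatrix or not, has a nearby regular equilibrium. Its tangent map has nearby coefficients and is therefore stable. $\square$

**Proof of property 3.** Take the normal form of Lemma 5 with $\eta=0$. Put the $r$ bent coordinates first, so that
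$$M=\begin{bmatrix}0&U\\V&S\end{bmatrix},$$
where $S$ has size $q>2r$. Choose $e\ne0$ with $Ue=0$. After a small change of $S$ that preserves its trace, $e$ is a cyclic vector for $S$.

The map $f\mapsto f\operatorname{adj}(\xi I-S)e$ is then a linear bijection from row vectors to polynomials of degree less than $q$. The coefficient of $\xi^{q-1}$ is $fe$. When $fe=1$, Cramer's rule shows that this is the characteristic polynomial of the compression $S'$ of $S$ to $\ker f$ along $e$.

The vectors $f$ for which only the powers $\xi^{q-1},\xi^{q-3},\dots$ occur form a subspace of dimension at least $q/2>r$. After a small change of $V$, the function $fe$ and the $r$ entries of $fV$ are linearly independent on this subspace. Choose $f$ in it with $fe=1$ and $fV=0$.

The projection of $Se$ is cyclic for $S'$, so $S'$ is a companion matrix in some basis of $\ker f$. By the choice of $f$, its nonzero entries join indices of opposite parity. In particular $\operatorname{tr}S'=0$, and so $fSe=0$. Divide the coordinates into three classes: the bent ones together with $e$, the odd ones, and the even ones. The normal form is still stable, and $M$ vanishes within each class. So does the matrix $G$ defined by (3).

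Assign one player to each class $I$, with two pure strategies $j'$ and $j''$ for each $j\in I$. Put
$$u_j=(1-p_j)x_{j'}-p_jx_{j''},\qquad z=Gu,$$
and give this player the payoff $\sum_{j\in I}u_jz_j$. This is affine in each player's mixed strategy, so it defines a finite game.

The gains of $j'$ and $j''$ are $(1-p_j)z_j^+$ and $p_jz_j^-$, up to $O(|u|^2)$. The Nash map therefore induces a map of $z$ with tangent map (2). By Lemma 1, $u$ tends to $0$ exponentially if it starts small. Each step changes $x$ by $O(|u|)$, so $x$ converges exponentially and moves a total distance $O(|u(0)|)$. The required set of equilibria is $\{u=0\}$. $\square$

We turn to the simulation of a map $h$. It is not enough that some orbits of a network imitate $h$. Every orbit must eventually do so.

Let $\|\cdot\|$ be the $\ell^1$ norm and put $P=2L+1$. The inputs of the circuit are a real signal $c$ and an $\mathbb R^m$-valued signal $s$. Let $f$ be the detector, with $\varepsilon=1/4$, for
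$$\alpha=\nabla_1c,\qquad\beta_0=0,\qquad (\beta_1,\dots,\beta_{2L})=\big(c(t+j)-c(t-1)\big)_{1\le|j|\le L}.$$
Put $s'=s\odot f$, coordinate by coordinate. Close the loop by
$$\begin{gathered}e(t)=\Big(\|s'(t)\|-\sum_{1\le|j|\le\ell}\|s'(t+j)\|\Big)^+,\qquad s''=s'*e,\\ s(t+P)=h(s''(t)),\qquad c(t+P)=\|h(s''(t))\|.\end{gathered}\tag{8}$$
In (8), every absolute value is to be replaced by $\langle\cdot\rangle_K$ with $K=3\ell+1$. This includes those inside $h$, $*$, the norms and the positive part.

The lead is at most $L+\ell$, and the depth is $d$ plus a constant depending on $h$. For large $d$ we therefore get a rational network $T$. Its matrix $A$ is nilpotent, because $c$ and $s$ are linear combinations of gates. We take $H\ge P$, and also large enough to accommodate (10) and (11) below.

**Lemma 6** *There is a computable time after which every orbit of $T$ has the following properties. The signal $s$ vanishes outside one residue class modulo $P$, we have $c=\|s\|$, the hypothesis of (M1) holds for every module, and*
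$$s(t+P)=h(s(t)).\tag{9}$$
*Every orbit of $h$ occurs in this way.*

**Proof.** This time call $\tau$ a *mark* if $\alpha(\tau)\ne0$ and all $|\beta_j(\tau)|\le|\alpha(\tau)|/4$. For any $t,t'\ne\tau$ within distance $L$ of a mark $\tau$,
$$|c(\tau)-c(t)|\ge\tfrac34|\alpha(\tau)|>|c(t')-c(t)|.$$
Suppose two marks were within distance $L$ of each other. Choose a third time $t$ within distance $L$ of both, and apply this inequality to each mark, with the other as $t'$. The two results contradict each other. So marks are more than $L$ apart.

By Lemma 4(1) and (M2), $s'$ is supported in the intervals $[\tau,\tau+\ell]$, where $\tau$ is a mark. Evaluate (8) with true absolute values. All intermediate signals are then supported in the intervals $[\tau-\ell,\tau+2\ell]$. These have $K$ points each and are more than $2K$ apart. By (M1) and induction over the formula, the modules in (8) compute true absolute values.

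The signal $e$ is nonzero at most once in each interval $[\tau,\tau+\ell]$. After one passage around the loop, therefore, $c=\|s\|$, and the times at which $s\ne0$ are more than $L-\ell$ apart.

From then on the tests vanish except at such a time or the following one. Lemma 4(2) applies, and (M1) gives $s'=s*f$ and $s''=s'$. Suppose $s'(t)\neq0$. Then $s(t)\neq0$, and $[t-4d,t]$ contains a mark. That mark is $t$, since $\alpha$ vanishes on the rest of the interval. Thus $s(t+P)\ne0$ only if $s(t)\ne0$ and $t$ is a mark.

Two distinct residue classes modulo $P=2L+1$ have members within distance $L$ of each other in every interval of length $2P$. So after two more passages at most one class remains. At a time when $s\neq0$, all the $\beta_j$ now vanish, and $f=c=\|s\|$. Hence $s''=s'=s$, which gives (9).

Finally, given $s_0$, put $s(jP)=h^j(s_0)$ for $j\ge0$ and $s=0$ at all other times. Put $c=\|s\|$, and define the gates by the circuit. All equations of the network then hold at positive times. $\square$

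Choose $k$ so large that the conclusions of Lemma 6 hold throughout the history recorded in any state $T^kX$. Let $\mathcal C$ be the set of these states. It is a cone, and $T\mathcal C\subset\mathcal C$.

We must now make the network $\gamma$-balanced. An arbitrary small perturbation could change the stability of the simulated map, so we need one that is invisible on $\mathcal C$.

**Lemma 7** *One can compute a rational $p_0<1/2$ and a rational $\gamma$-balanced network $T_\gamma$, with $\gamma=\gamma(p_0)$, such that for some constant $C_0$ and all $X$,*
$$|T_\gamma X-TX|\le C_0\operatorname{dist}(X,\mathcal C),\qquad \operatorname{dist}(T_\gamma^kX,\mathcal C)\le\tfrac12\operatorname{dist}(X,\mathcal C).$$

**Proof.** There are two kinds of gates. A gate in a test has an argument $\sum_{|j|\le L}q_jc(t+j)$ with $\sum q_j=0$. Define $\tilde q_j$ by $\tilde q_j+\gamma|\tilde q_j|=q_j$, and replace the gate by
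$$\begin{aligned}z(t)&=\sum\tilde q_jc(t+j)-\gamma\Big[g(t-2)-\sum|q_j|c(t-2+j)\Big],\\ g(t)&=|z(t)|-\sum\big(|\tilde q_j|-|q_j|\big)c(t+j).\end{aligned}\tag{10}$$

A module with input $\sigma$ has gates $g_J$, $J\in\{K,2K\}$, and output
$$\hat\sigma(t)=\tfrac12\big(g_{2K}(t)+g_K(t)-g_K(t-K)\big).$$
Here $K$ is $2$ or $3\ell+1$. Put $a=(1+\gamma^2)/(1-\gamma^2)$ and $b=2\gamma/(1-\gamma^2)$, and replace these gates by
$$\begin{aligned}z_J(t)&=\sigma(t)-a\sigma(t-J)-b\hat\sigma(t-J)-\gamma\big[g_J(t-J)-\hat\sigma(t-J)-\hat\sigma(t-2J)\big],\\ g_J(t)&=|z_J(t)|-(a-1)\hat\sigma(t-J)-b\sigma(t-J).\end{aligned}\tag{11}$$
This defines a network $T_\gamma X=A_\gamma X+B|C_\gamma X|$, where $A_\gamma-A$ and $C_\gamma-C$ are $O(\gamma)$.

Take all signals constant and replace $|z|$ by $v$. Equations (10) and (11) give, respectively,
$$z=\Big(\sum q_j\Big)c-\gamma v,\qquad z_J=(1-a+\gamma b)\sigma+\big(\gamma(a+1)-b\big)\hat\sigma-\gamma v.$$
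Both equal $-\gamma v$. Since $A$ is nilpotent, the network is $\gamma$-balanced for small $\gamma$.

Now let $\bar X\in\mathcal C$. By Lemma 6, the square brackets in (10) and (11) vanish at this state. In (10), at most one $c(t+j)$ is nonzero, and it is positive. In (11), we have $\hat\sigma=|\sigma|$, and at most one of $\sigma(t),\sigma(t-J)$ is nonzero. Also $\big|a\sigma+b|\sigma|\big|=a|\sigma|+b\sigma$.

It follows that every gate takes its original value, so $T_\gamma\bar X=T\bar X$. Moreover, each coordinate of $C_\gamma\bar X$ is the corresponding coordinate of $C\bar X$ multiplied by a factor
$$\kappa\in\{1,\ a\pm b,\ (1\pm\gamma)^{-1}\}.$$
All these factors are $1+O(\gamma)$.

The function $\Phi(z,\delta)=|z+\delta|-|z|$ is positively homogeneous, and it is $1$-Lipschitz in $\delta$. Comparison with $\Phi(\kappa z,\kappa\delta)$ gives
$$|\Phi(\kappa z,\delta)-\Phi(z,\delta)|\le2|\kappa-1|\,|\delta|.$$
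For $X=\bar X+Y$ we therefore have, with $\Phi$ applied coordinatewise,
$$T_\gamma X-TX=(A_\gamma-A)Y+B\big(\Phi(C_\gamma\bar X,C_\gamma Y)-\Phi(C\bar X,CY)\big)=O(\gamma|Y|).$$
Thus $|T_\gamma X-TX|\le C_1\gamma\operatorname{dist}(X,\mathcal C)$. Both maps are Lipschitz and preserve $\mathcal C$, so
$$\operatorname{dist}(T_\gamma^kX,\mathcal C)\le|T_\gamma^kX-T^kX|\le C_2\gamma\operatorname{dist}(X,\mathcal C).$$
For $\gamma\le1/2$, the constants $C_1$ and $C_2$ can be computed from $k$ and the coefficients of $T$, independently of $\gamma$. Choose $p_0$ so close to $1/2$ that $\gamma\le1/2$, $C_2\gamma\le1/2$, and $I-A_\gamma$ is invertible. $\square$

**Proof of property 4.** After a fixed time, the state of $T$ is a homogeneous Lipschitz function of finitely many recent values of $s$, and it includes the last $P$ of them. By Lemma 6, $T$ is stable if and only if $h$ is.

If $T$ is not stable, then neither is $T_\gamma$, because the two agree on $\mathcal C$. Suppose $T$ is stable, and choose $j$ with $|T^jX|\le|X|/2$. By Lemma 7, any orbit $X_t$ of $T_\gamma$ approaches $\mathcal C$, and so $X_{t+1}-TX_t\to0$. Then $|X_{t+j}|\le|X_t|/2+o(1)$, and $X_t\to0$. Hence $T_\gamma$ is stable if and only if $h$ is.

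Put $T_\gamma$ in normal form by Lemma 3. No signal enters its own equation with delay one, so $\operatorname{tr}A_\gamma=0$, and $\eta=-\operatorname{tr}(A_\gamma-I)$ is a positive integer. Let $T^*$ be the normal form given by Lemma 5 for this $\eta$. Lemma 2 turns $T_\gamma\oplus T^*$ into a game, and Lemma 1 proves the first assertion.

For the second assertion, work in the coordinates of $T_\gamma\oplus T^*$. Put $\mathcal C'=\mathcal C\times\{0\}$, $T'=T\oplus0$ and $\rho=\lambda^{1/P}$. By (9) and the description of the state above, $(T')^t$ has Lipschitz constant $O(\mu^t)$ for some $\mu<\rho^2$. There are also $\bar Z\in\mathcal C'$ and $c_1,c_2>0$ with
$$c_1\rho^t\le|(T')^t\bar Z|\le c_2\rho^t\qquad(t\ge0).$$

Let $Z_t$ be the orbit of $\delta\bar Z$ under the Nash map, for small $\delta>0$, and let $S_t=\max_{j\le t}|Z_j|$. Some iterate of $T_\gamma\oplus T^*$ halves the distance to $\mathcal C'$, and the Nash map differs from $T_\gamma\oplus T^*$ by $O(|Z|^2)$. Hence $\operatorname{dist}(Z_t,\mathcal C')=O(S_t^2)$. By Lemma 7, $Z_{t+1}-T'Z_t=O(S_t^2)$. Telescoping gives
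$$|Z_t-\delta(T')^t\bar Z|\le C_3\sum_{j<t}\mu^{t-j}S_j^2.$$

If $S_j\le2c_2\delta\rho^j$ for $j<t$, the right side is at most $C_4(\delta\rho^t)^2$, because $\mu<\rho^2$. Here $C_4$ does not depend on $t$ or $\delta$. By induction,
$$\tfrac12c_1\delta\rho^t\le|Z_t|\le2c_2\delta\rho^t\qquad\text{as long as }\ \delta\rho^t\le\frac{c_1}{2C_4}.$$
The orbit thus reaches a fixed distance from the equilibrium, however small $\delta$ is. $\square$

**Proof of property 5.** For a rational $m\times m$ matrix $W$, let $F(s)$ be the vector $Ws$ with each coordinate truncated to $[-1,1]$. Blondel, Bournez, Koiran and Tsitsiklis [2001] proved that no algorithm decides, given $W$, whether $F$ is nilpotent, that is, whether some iterate of $F$ is identically zero.

If $W$ is not nilpotent, then neither is $F$, so we may assume $W^m=0$. Use the maximum norm. Choose an integer $\kappa\ge1$ bounding the norm of $W$, and put $\delta=\kappa^{-m}$. Define a rational homogeneous piecewise linear map by
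$$h_0(\zeta,s)=\big(\min\{|\zeta|,\ |s|/\delta\},\ \ |\zeta|*Ws\big).$$
It sends $(0,s)$ to $0$. If $|s|\ge\delta|\zeta|>0$, it sends $(\zeta,s)$ to $|\zeta|\big(1,F(s/|\zeta|)\big)$.

Suppose $|s|\le\kappa^j\delta|\zeta|$ with $0\le j<m$. Then no truncation occurs, and the image satisfies the same inequality with $j+1$ in place of $j$. So once $|s|\le\delta|\zeta|$, the vector $s$ vanishes within $m$ steps, and $\zeta$ vanishes one step later. It follows that $h_0$ is stable, with every orbit reaching $0$, if $F$ is nilpotent.

Suppose $F$ is not nilpotent. Its image lies in $[-1,1]^m$, and $F^m$ vanishes on the open ball of radius $\delta$. By compactness, some orbit of $F$ in the cube never enters this ball. Along that orbit, $h_0^j(1,s)=(1,F^j(s))$ has norm $1$ for all $j$.

Compute an integer $\lambda>1$ exceeding a Lipschitz constant of $h_0$, and apply property 4 to $h=\lambda h_0$. The resulting equilibrium is exponentially stable if $F$ is nilpotent, and it is not Lyapunov stable otherwise. An algorithm for any of the three kinds of stability would decide nilpotence. $\square$

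## 4 Conclusion

The instability found in Matching Pennies extends to all two-person zero-sum games with a unique, completely mixed equilibrium, but it is not a law of Nash's map. Populations that follow his rule, with no memory and no knowledge of each other's payoffs, can restore a completely mixed equilibrium after any small disturbance. They continue to do so when the payoffs are perturbed. Whether a given equilibrium has this property cannot in general be computed.

Both the corners of the map and the discreteness of time are needed. A linear tangent map with the same trace cannot be stable, and the differential equation $\dot z=M\varphi(z)$ preserves volume.

Our results are local, and we do not claim that the stable equilibria are the only equilibria of their games. The games in property 2 have many millions of players, a number we have not tried to reduce. The three-person game is degenerate, since its equilibria are not isolated. The main case left open is that of two-person games that are not zero-sum. There the spectrum of each linear piece is symmetric about $1$, so the instability cannot be concentrated in one plane as it is in Lemma 5.

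## References

Andrade, G. P., R. Frongillo and G. Piliouras [2022], No-regret learning in games is Turing complete, arXiv:2202.11871.

Bailey, J. P. and G. Piliouras [2018], Multiplicative weights update in zero-sum games, *Proceedings of the ACM Conference on Economics and Computation*, 321–338.

Becker, R. A., S. K. Chakrabarti, W. Geller, B. Kitchens and M. Misiurewicz [2007a], Dynamics of the Nash map in the game of Matching Pennies, *Journal of Difference Equations and Applications* 13, 223–235.

Becker, R. A., S. K. Chakrabarti, W. Geller, B. Kitchens and M. Misiurewicz [2007b], Dynamics of the Nash map, American Mathematical Society meeting abstract 1024-37-197.

Blondel, V. D., O. Bournez, P. Koiran and J. N. Tsitsiklis [2001], The stability of saturated linear dynamical systems is undecidable, *Journal of Computer and System Sciences* 62, 442–462.

Crawford, V. P. [1985], Learning behavior and mixed-strategy Nash equilibria, *Journal of Economic Behavior and Organization* 6, 69–78.

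Geller, W., B. Kitchens and M. Misiurewicz [2010], Microdynamics for Nash maps, *Discrete and Continuous Dynamical Systems* 27, 1007–1024.

Hart, S. and A. Mas-Colell [2003], Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review* 93, 1830–1836.

Insperger, T. [2006], Act-and-wait concept for continuous-time control systems with feedback delay, *IEEE Transactions on Control Systems Technology* 14, 974–977.

Korda, M. [2026], Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

Krieger, W. [1982], On the subsystems of topological Markov chains, *Ergodic Theory and Dynamical Systems* 2, 195–202.

Nash, J. F. [1950], *Non-cooperative Games*, Ph.D. thesis, Princeton University.

Nash, J. F. [1951], Non-cooperative games, *Annals of Mathematics* 54, 286–295.

Shamma, J. S. and G. Arslan [2005], Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria, *IEEE Transactions on Automatic Control* 50, 312–327.

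Simpson, D. J. W. [2016], The stability of fixed points on switching manifolds of piecewise-smooth continuous maps, arXiv:1612.02932.

Toonsi, S. A. and J. S. Shamma [2023], Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do, arXiv:2304.04282.

Vlatakis-Gkaragkounis, E.-V., L. Flokas, T. Lianeas, P. Mertikopoulos and G. Piliouras [2020], No-regret learning and mixed Nash equilibria: they do not mix, *Advances in Neural Information Processing Systems* 33.
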